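# A SHORT PROOF OF ASYMPTOTIC NORMALITY IN STOCHASTIC APPROXIMATION WITH TRANSFORMED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abdelhamid (1971) studied the real-valued procedure

$$X_{n+1}=X_n-a_nc_n^{-1}h(Y_n),\qquad a_n=a/n,\quad c_n=c/n^{\gamma},\quad 0\le\gamma<\tfrac12 ,$$

where $h$ is odd and the errors in the observations $Y_n$ have a fixed symmetric conditional density $g$. His main theorem states that $n^{1/2-\gamma}(X_n-\theta)$ is asymptotically normal. It assumes that $X_n\to\theta$ a.s., that the regression is asymptotically linear with bias of order $n^{\gamma-1/2}$, that $a$ is large enough, and that $h$ meets mild regularity conditions.

We prove this theorem from first principles. One summation along each sample path and one application of Fatou's lemma reduce the procedure to a weighted sum of independent, identically distributed variables. No stopping or truncation argument, moment bound for $X_n$, or martingale central limit theorem is needed. The proof also shows that two of the original hypotheses can be omitted. For completeness we deduce Abdelhamid's conclusion that, under his regularity conditions on $g$, the optimal transformations are the positive multiples of $-g'/g$.

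## CHAPTER 1

## INTRODUCTION AND SUMMARY

Let a number $\theta$ be approximated by the recursion

$$X_{n+1}=X_n-a_nc_n^{-1}h(Y_n),\qquad n=1,2,\dots, \tag{1.1}$$

in which $Y_n$ is the observation made at stage $n$. The procedures of Robbins and Monro (1951) (RM) and of Kiefer and Wolfowitz (1952) (KW) correspond to $h(y)=y$.

Abdelhamid (1971, Theorem 3.2; see also 1973) found the limit law of (1.1) for a general $h$. He deduced that, under regularity conditions, the best $h$ is a positive multiple of $-g'/g$, where $g$ is the error density. Anbar (1973) reached this conclusion independently in the RM case. The deduction needs only the Schwarz inequality, so the work lies in the limit law.

Abdelhamid obtains the limit law by verifying a Lindeberg condition and quoting a theorem of Fabian (1968). Fabian's argument is written out in one dimension by Renlund (2011). There the process is modified, by means of Egorov's theorem, so that its random coefficient converges uniformly. It is then compared with a linear recursion, whose characteristic functions are controlled by a Lindeberg truncation and an auxiliary recursion. The lemma of Chung (1954) is applied four times.

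Later proofs of related results rest on the central limit theorem for martingale arrays:

- Lelong (2010) first bounds the second moments of the normalized iterates on localizing events. He assumes moments of order above two.
- Fort (2015) separates a linear term from a remainder. She assumes such moments and a twice differentiable regression function.
- Zhang (2016, Theorem 2.3) needs neither assumption. He estimates products of random factors, sums by parts, and then replaces the random products by deterministic ones.

These results cover vector-valued procedures and more general noise, which we do not treat.

For (1.1) all of these devices can be avoided. After multiplication by a suitable power of $n$, the recursion becomes a sum of orthogonal terms, apart from a deterministic trend and a feedback with coefficient $o(1/n)$. Lemma 3.1 disposes of the feedback by a single summation. Fatou's lemma then allows each term to be replaced by a multiple of $h(V_n)$, where $V_n$ is the $n$-th error. What remains is a sum of independent variables.

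Approximation by weighted sums of errors is an old idea; see Sacks (1958), Kersting (1977) and Ruppert (1982). Replacing the noise by its value at the root appears, for example, in Sharia and Zhong (2016). Lemma 3.1 is a pathwise relative of Chung's lemma, and Fort (2015) also writes remainders as products of a factor controlled almost surely and a factor controlled in mean. What we add is the form and short proof of Lemma 3.1, and the observation that it carries out the whole reduction under Abdelhamid's hypotheses, with no preliminary rate of convergence.

Chapter 2 lists the assumptions and Chapter 3 contains the proof. When $\gamma=0$, the bias condition printed in the thesis is not the one used in its proof, and it is insufficient. We state the condition that is used there (see §3.3). Chapter 4 specializes to the RM and KW situations, and Chapter 5 treats the optimal transformation.

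## CHAPTER 2

## ASSUMPTIONS ON THE MODIFIED PROCEDURE

### 2.1 Notation:

We put $\mathcal X_n=(X_1,\dots,X_n)$. Unless another mode is named, convergence of random variables is almost sure. The symbol $o(\cdot)$ is understood path by path, with no uniformity, and a relation containing it need only hold from some random index on. We write $o_P(1)$ for a sequence tending to $0$ in probability.

The next two assumptions are those of the thesis and are in force throughout.

### 2.2 Assumption:

In (1.1), $Y_n=M_n+V_n$, where $M_n$ is a Borel function of $\mathcal X_n$. Given $\mathcal X_n$, the error $V_n$ has a fixed distribution $G$, with a density $g$ symmetric about $0$.

### 2.3 Assumption:

The Borel function $h$ is odd and is nonnegative on $[0,\infty)$, and $h(t+\cdot)$ is $G$-integrable for every real $t$.

We write

$$\Psi(t)=\int h(t+v)\,G(dv),\qquad z_t(v)=h(t+v)-\Psi(t),\qquad S^2(t)=\int z_t^2\,dG .$$

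By symmetry $\Psi(0)=0$, so $z_0=h$. We put $S_0^2=S^2(0)=\int h^2dG$.

## CHAPTER 3

## ASYMPTOTIC NORMALITY

We begin with the lemma that removes the feedback. It involves no filtration and no integrability of $D_n$.

### 3.1 Lemma:

*Let $\lambda>0$. Let $D_n,B_n$ be random variables with $B_n\ge n^\lambda$ and $\sup_n n^{-\lambda}EB_n<\infty$. If*

$$D_n-D_{n-1}=o(1/n)\,\big(|D_{n-1}|+B_n\big), \tag{3.1.1}$$

*then $n^{-\lambda}D_n\to0$ in probability.*

**Proof:**

Put $\kappa=\lambda/2$. On almost every path, for large $n$, we have $1+o(1/n)\le1+\kappa/n\le(1-1/n)^{-\kappa}$. Hence (3.1.1) gives

$$n^{-\kappa}|D_n|-(n-1)^{-\kappa}|D_{n-1}|\le o\big(n^{-1-\kappa}B_n\big).$$

Let $R_n=\sum_{k\le n}k^{-1-\kappa}B_k$. Since $R_n\to\infty$, summing the last inequality gives $n^{-\kappa}|D_n|=o(R_n)$. That is,

$$n^{-\lambda}|D_n|=o(1)\cdot n^{-\kappa}R_n .$$

Now $ER_n=O\big(\sum_{k\le n}k^{\kappa-1}\big)=O(n^\kappa)$. By Markov's inequality $n^{-\kappa}R_n$ is bounded in probability, so the product tends to $0$ in probability. Q.E.D.

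### 3.2 Asymptotic Normality Theorem:

*Let $a,c,\alpha_0$ be positive, let $\theta,\zeta_0$ be real, and let $0\le\gamma<\frac12$. Put $\beta=1-2\gamma$, with $s=\beta/(2\gamma)$ if $\gamma>0$ and $s=0$ if $\gamma=0$. In (1.1) take $a_n=a/n$ and $c_n=c/n^\gamma$. Assume that $X_n\to\theta$ and that the following hold.*

(3.2.1) *The function $h$ is continuous $G$-a.e., the derivative $H=H(h)=\Psi'(0)$ exists, and $\lambda:=a\alpha_0H-\beta/2>0$.*

(3.2.2) *The function $S^2$ is continuous at $0$ and is bounded by a number $\sigma^2$.*

(3.2.3) *There are $\mathcal X_n$-measurable variables $\alpha_n\to\alpha_0$ and $\zeta_n\to\zeta_0$ such that*

$$c_n^{-1}M_n=\alpha_n(X_n-\theta)+\zeta_n\,c^sn^{-\beta/2}.$$

*Then $n^{\beta/2}(X_n-\theta)$ converges in distribution to a normal variable $\xi$ with*

$$E\xi=\mu:=-\frac{2ac^sH\zeta_0}{2a\alpha_0H-\beta},\qquad \operatorname{Var}\xi=\frac{a^2c^{-2}S_0^2}{2a\alpha_0H-\beta}. \tag{3.2.4}$$

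*If $X_1,V_1,V_2,\dots$ are independent, then moreover*

$$n^{\beta/2}(X_{n+1}-\theta)=\mu-\frac ac\sum_{k=1}^n w_{nk}\,h(V_k)+o_P(1),\qquad w_{nk}=n^{-\lambda}k^{\lambda-1/2}. \tag{3.2.5}$$

**Proof:**

By Assumption 2.2 and induction, the law of the sequence $(X_n)$ is determined by the law of $X_1$, the distribution $G$, and the functions appearing in (1.1). The convergence $X_n\to\theta$, condition (3.2.3) and the asserted limit law are all properties of that law. We may therefore take $X_1,V_1,V_2,\dots$ independent.

Put $Z_n=z_{M_n}(V_n)=h(Y_n)-\Psi(M_n)$. Given $X_1,V_1,\dots,V_{n-1}$, both $Z_n$ and $h(V_n)$ have mean $0$ and variance at most $\sigma^2$. Thus $(Z_n)$ and $(Z_n-h(V_n))$ are orthogonal sequences. We also note that

$$\max_{k\le n}w_{nk}=\max(n^{-\lambda},n^{-1/2})\to0,\qquad \sum_{k\le n}w_{nk}^2\to\frac1{2\lambda}. \tag{3.2.6}$$

*(i) Summing the recursion.* By (3.2.3), $M_n\to0$, and so $\Psi(M_n)=(H+o(1))M_n$. Let $p=a\alpha_0H=\lambda+\beta/2$. Since $\lambda\mu=-ac^sH\zeta_0$, the recursion (1.1) reads

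$$X_{n+1}-\theta=\Big(1-\frac{p+o(1)}n\Big)(X_n-\theta)+\big(\lambda\mu+o(1)\big)n^{-1-\beta/2}-\frac ac\,n^{-(1+\beta)/2}Z_n .$$

Multiply by $n^p$ and set

$$T_n=n^p(X_{n+1}-\theta),\qquad W_n=\mu n^\lambda-\frac ac\sum_{k\le n}k^{\lambda-1/2}Z_k .$$

Because $n^p(1-p/n)=(n-1)^p(1+o(1/n))$ and $\lambda n^{\lambda-1}=n^\lambda-(n-1)^\lambda+o(n^{\lambda-1})$, the result is

$$T_n-T_{n-1}=W_n-W_{n-1}+o(1/n)\,T_{n-1}+o(n^{\lambda-1}).$$

Hence $D_n=T_n-W_n$ satisfies (3.1.1) with $B_n=n^\lambda+|W_{n-1}|$. By orthogonality and (3.2.6), $EW_n^2=O(n^{2\lambda})$, so $EB_n=O(n^\lambda)$. Lemma 3.1 now gives

$$n^{\beta/2}(X_{n+1}-\theta)=n^{-\lambda}T_n=\mu-\frac ac\sum_{k\le n}w_{nk}Z_k+o_P(1). \tag{3.2.7}$$

*(ii) Replacing $Z_k$ by $h(V_k)$.* Let

$$\delta(t)=\int(z_t-h)^2dG=2S^2(t)+2S_0^2-\int(z_t+h)^2dG .$$

Then $0\le\delta\le4\sigma^2$. As $t\to0$, (3.2.1) gives $z_t\to h$ $G$-a.e. By Fatou's lemma the last integral has lower limit at least $4S_0^2$, so $\delta(t)\to0$ by (3.2.2). Bounded convergence yields $E\delta(M_k)\to0$. By orthogonality and (3.2.6),

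$$E\Big[\sum_{k\le n}w_{nk}\big(Z_k-h(V_k)\big)\Big]^2=\sum_{k\le n}w_{nk}^2\,E\delta(M_k)\to0 .$$

With (3.2.7), this proves (3.2.5).

*(iii) The independent sum.* The characteristic function of $h(V_1)$ satisfies $\varphi(u)=\exp\{-\frac12S_0^2u^2+o(u^2)\}$ as $u\to0$. By (3.2.6), for every real $u$,

$$\prod_{k\le n}\varphi(w_{nk}u)\to\exp\{-S_0^2u^2/(4\lambda)\}.$$

The sum in (3.2.5) is therefore asymptotically normal with mean $0$ and variance $S_0^2/(2\lambda)$. Since $2\lambda=2a\alpha_0H-\beta$ and $(n+1)/n\to1$, Slutsky's theorem gives (3.2.4). Q.E.D.

The use of Fatou's lemma in (ii) is the standard proof of Riesz's theorem on mean convergence (cf. Novinger (1972)). Step (iii) is the classical argument for weighted sums.

### 3.3 Remark:

The thesis writes the last term of (3.2.3) as $\zeta_nc_n^s$. For $\gamma>0$ this is the same as our term. For $\gamma=0$ it would literally be $\zeta_n$. However, the proof in the thesis substitutes $c^sn^{-\beta/2}$ for $c_n^s$ in this case too, and its applications with $\gamma=0$ have $\zeta_n=0$.

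The literal reading is false. Take $h(v)=v$, independent standard normal errors, $a=c=1$, $\gamma=\theta=0$ and $M_n=X_n+n^{-1/4}$. Then

$$X_{n+1}=-\frac1n\sum_{k\le n}\big(k^{-1/4}+V_k\big)\to0,$$

but $n^{1/2}X_{n+1}$ is normal with variance $1$ and mean tending to $-\infty$.

### 3.4 Remark:

*Theorem 3.2 remains true without the a.e. continuity of $h$, and with (3.2.2) weakened to the requirement that $S^2$ be finite and continuous at $0$.*

For the second claim, choose $\tau>0$ such that $S^2$ is bounded on $[-\tau,\tau]$. Redefine $z_t=h$ for $|t|>\tau$, and define $S^2(t)$ and $Z_n=z_{M_n}(V_n)$ from the new $z_t$. Since $M_n\to0$, the identity $h(Y_n)=\Psi(M_n)+Z_n$ holds from some random index on. This is all that step (i) requires.

The continuity of $h$ was used only to prove $\delta(t)\to0$. Apply the $L^1$-continuity of translation to $\arctan h$ on bounded intervals. It shows that every sequence $t_j\to0$ has a subsequence along which $h(t_j+v)\to h(v)$ for Lebesgue-almost all $v$. Since $G$ has a density, this convergence holds $G$-a.e. Step (ii) gives $\delta(t_j)\to0$ along the subsequence, and therefore $\delta(t)\to0$.

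## CHAPTER 4

## SPECIAL CASES

We recall how (3.2.3) arises in the two classical situations. As in Theorem 3.2, the convergence $X_n\to\theta$ is assumed. Sufficient conditions for it are given in Chapter 2 of the thesis.

### 4.1 The RM situation:

Here $c_n=1$ and $M_n=f(X_n)$, where $f(\theta)=0$ and $f'(\theta)>0$. Condition (3.2.3) holds with $\beta=1$, $\zeta_n=0$ and $\alpha_0=f'(\theta)$. One takes $\alpha_n=f(X_n)/(X_n-\theta)$, and $\alpha_n=\alpha_0$ when $X_n=\theta$.

### 4.2 The KW situation:

Here $M_n=f(X_n+c_n)-f(X_n-c_n)$, where $f'(\theta)=0$ and $f''(\theta)>0$. We take $\alpha_0=2f''(\theta)$.

If $f''$ is continuous near $\theta$, Taylor's formula gives $c_n^{-1}M_n=2f'(X_n)+o(c_n)$. Thus (3.2.3) holds for $\gamma=\frac14$, with $s=1$ and $\zeta_0=0$.

If $f'''$ is continuous near $\theta$, then $c_n^{-1}M_n=2f'(X_n)+(\frac13f'''(\theta)+o(1))c_n^2$. Thus (3.2.3) holds for $\gamma=\frac16$, with $s=2$ and $\zeta_0=\frac13f'''(\theta)$.

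## CHAPTER 5

## OPTIMAL TRANSFORMATIONS

### 5.1 Introduction:

The argument of this chapter is in substance Abdelhamid's. He credits P. Bickel with the use of the Schwarz inequality, which appears below as the expansion of a square.

Suppose that $g'$ exists $G$-a.e. and that $0<I=\int(g'/g)^2dG<\infty$. For $b>0$, the pairs $(h,a)$ and $(bh,a/b)$ define the same procedure, so we may normalize $h$. Let $\mathcal H$ consist of the transformations which satisfy Assumption 2.3 and

$$\int h^2dG=1,\qquad 0<H(h)=\Psi'(0)=-\int h\,\frac{g'}g\,dG .$$

The last equality says that $\Psi(t)=\int h(v)g(v-t)\,dv$ may be differentiated at $0$ under the integral sign.

Fix $\alpha_0$, $\zeta_0$ and $\gamma$. For $c>0$ and $a>\beta/(2\alpha_0H(h))$, let $Q(h,a,c)$ be the second moment of the normal law (3.2.4). This is $E\xi^2$ whenever Theorem 3.2 applies to the procedure.

### 5.2 Theorem:

*Under the conditions of §5.1, suppose that $\mathcal H$ contains a function $h_0$ equal $G$-a.e. to $-I^{-1/2}g'/g$. Then for all $h\in\mathcal H$, $c>0$ and $a>\beta/(2\alpha_0H(h))$,*

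$$H(h)\le H(h_0)=I^{1/2},\qquad Q(h,a,c)\ge Q(h_0,a,c).$$

*In each inequality, equality holds if and only if $h=h_0$ $G$-a.e.*

**Proof:**

The assertions about $H$ follow from

$$\int(h-h_0)^2dG=2-2I^{-1/2}H(h).$$

Those about $Q$ then follow because

$$Q=\frac{4a^2c^{2s}\zeta_0^2}{(2a\alpha_0-\beta/H)^2}+\frac{a^2c^{-2}}{2a\alpha_0H-\beta}$$

is strictly decreasing in $H$ for $H>\beta/(2a\alpha_0)$. Q.E.D.

### 5.3 Remark:

The comparison holds for every admissible $(a,c)$, and in particular for constants chosen to favor $h$. Undoing the normalization, we see that the optimal transformations in this class are exactly those equal $G$-a.e. to $-Cg'/g$ with $C>0$.

In the RM situation, take $h=h_0$ and $a=(\alpha_0I^{1/2})^{-1}$, and suppose that Theorem 3.2 applies. Then $\lambda=\frac12$ and $\operatorname{Var}\xi=(\alpha_0^2I)^{-1}$. This is the Cramér–Rao value for the linear regression $f(x)=\alpha_0(x-\theta)$. If $X_1,V_1,V_2,\dots$ are independent, (3.2.5) becomes

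$$n^{1/2}(X_{n+1}-\theta)=\frac1{\alpha_0I\,n^{1/2}}\sum_{k=1}^n\frac{g'}{g}(V_k)+o_P(1),$$

which is the usual expansion of an efficient estimator.
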